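\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\dv}{div}
\begin{document}

\title{\textbf{On the Dimension of the Limit Sets of Simultaneous Subgradient
Projections for Inconsistent Convex Feasibility Problems}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study simultaneous subgradient projections on convex feasibility problems
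that may be inconsistent. Each constraint is either projected onto exactly or
is a strongly convex quadratic inequality, strictly feasible on its own, whose
Hessian has condition number at most $\kappa$; at least one is of the second
kind. We prove that, with steering parameters, the cluster points of any run
form a set of upper box dimension less than
$\max\{1,(\sqrt{\kappa}-\sqrt{2})^{2}\}$, regardless of the number of unknowns,
the number of constraints and the weights. The bound is sharp at every integer
$d\geq3$: once it exceeds $d$, there are problems and starting points whose
cluster sets have Hausdorff dimension at least $d-\varepsilon$, for any
$\varepsilon>0$. For a constant relaxation parameter $\alpha\in(0,2)$, a bound
independent of the size of the problem persists if $\alpha\kappa<4$. If
$\alpha\kappa>4$, two disjoint ellipsoids in $R^{n}$ can produce an attractor of
dimension at least $n-1$. Parallel results hold for strongly convex constraints
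of class $C^{2}$.
\end{abstract}

\section{Introduction\label{sect:intro}}

This paper concerns the long-run behavior of the method of simultaneous
subgradient projections (SSP) on problems that have no solution. We show that
the iterates can accumulate on a fractal set, even when steering parameters are
used. We also show that, for a class of problems with linear and strongly convex
constraints, the conditioning of the individual constraints limits the dimension
of that set, however large the problem is. The rest of this section makes these
statements precise.

Let $f_{1},\ldots,f_{m}:R^{n}\rightarrow R$ be convex functions whose sets
$Q_{i}=\{x\mid f_{i}(x)\leq0\}$ are nonempty. The \textit{convex feasibility
problem} (CFP) asks for a point of $\cap_{i=1}^{m}Q_{i}$, and is
\textit{inconsistent} if there is none. For functions that are differentiable
outside their sets, the SSP iteration is
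\begin{equation}
x^{k+1}=x^{k}-\alpha_{k}\sum_{i:\,f_{i}(x^{k})>0}w_{i}
\frac{f_{i}(x^{k})}{\Vert\nabla f_{i}(x^{k})\Vert^{2}}\nabla f_{i}(x^{k}),
\label{eq:ssp}
\end{equation}
with fixed positive weights $w_{i}$ whose sum is one. When every $f_{i}$ is the
distance to $Q_{i}$, this is a gradient method for the weighted sum of squared
distances, and inconsistency does little harm. In general the sum in
(\ref{eq:ssp}) is not a gradient.

Butnariu, Censor, Gurfil and Hadar \cite{bcgh} asked what (\ref{eq:ssp}) does on
inconsistent problems. They observed chaotic oscillations in experiments with
box, linear and positive definite quadratic constraints. As a remedy they
proposed \textit{steering parameters}, for which $\alpha_{k}\rightarrow0$ and
$\sum_{k}\alpha_{k}=\infty$, and they left the analysis of both versions open.

We consider systems in which each constraint is either projected onto exactly
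(as half-spaces are) or is given by a $C^{2}$ function with
$\mu_{i}I\preceq\nabla^{2}f_{i}\preceq\kappa\mu_{i}I$, $\mu_{i}>0$, and
$\min f_{i}<0$. Constraints of the second kind are called \textit{curved}, and
at least one must be present. Our results are as follows.

\begin{enumerate}
\item With steering, the cluster set of every run has upper box dimension less
than
\begin{equation}
\max\{1,(\sqrt{\kappa}-\sqrt{2})^{2}\}\qquad\text{or}\qquad\max\{1,\kappa-1\}.
\label{eq:bounds}
\end{equation}
The first bound holds when the curved constraints are quadratic, and the second
holds in general. More precisely, either all runs converge, or the attractor of
the method, a single compact set that contains the cluster points of all runs,
obeys the bound (Theorem \ref{thm:upper}).

\item Both bounds are sharp at the integers. Let $n>d$, and let
$\kappa>(\sqrt{d}+\sqrt{2})^{2}$ in the quadratic case or $\kappa>d+1$ in the
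general case. Then the attractor of an inconsistent system can contain a
$d$-dimensional ball (Theorem \ref{thm:attr}). If $d\geq3$, the cluster set of a
single steered run, from a suitable starting point, can have Hausdorff dimension
greater than $d-\varepsilon$ (Theorem \ref{thm:run}). In particular, steering
does not ensure convergence.

\item If $\alpha_{k}\rightarrow\alpha\in(0,2)$ and $\alpha\kappa<4$, then the
first statement holds with an explicit bound that depends only on $\kappa$ and
$\alpha$ (Theorem \ref{thm:upper}). If $\alpha\kappa>4$, the attractor for two
disjoint ellipsoids can have dimension at least $n-1$ (Theorem \ref{thm:attr}).
\end{enumerate}

For example, if all curved constraints are quadratic with $\kappa\leq18$, then
steered runs accumulate on sets of dimension less than $8$, in any number of
variables. For every $\kappa>18$, no bound smaller than $8$ is valid.

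\subsection{Inconsistent problems and dimension estimates: Earlier work}

Cyclic subgradient projections are due to Censor and Lent \cite{cl}, and the
simultaneous version was analyzed, for consistent problems, by Dos Santos
\cite{ds} and by Iusem and Moledo \cite{im}. The theory of the inconsistent
case, reviewed by Censor and Zaknoon \cite{cz}, deals mostly with exact
projections. It includes convergence of the simultaneous method to a
least-squares solution (Combettes \cite{comb}), convergence of bounded steered
sequential projections (Censor, De Pierro and Zaknoon \cite{cdz}), and
boundedness for polyhedra under arbitrary control (Bauschke and Tran \cite{bt}).
Subgradient projectors can fail to be nonexpansive; Bauschke, Wang, Wang and Xu
\cite{bwwx} give a criterion on the real line.

The same steps appear in machine learning as Polyak steps. Orvieto,
Lacoste-Julien and Loizou \cite{oll} showed that, without a common minimizer,
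damped stochastic Polyak steps are biased. Orabona and D'Orazio \cite{od}
exhibited instability and cycles for a single function whose optimal value is
underestimated, which in our terms means an empty set $Q_{i}$. Convergence can
be restored by changing the step-size rule, see \cite{oll} and Zhang, Chen, Wang
and Zhang \cite{zcwz}. We keep the iteration (\ref{eq:ssp}) unchanged, and we
know of no published estimate of the dimension of its limit sets.

For smooth maps, Douady and Oesterl\'{e} \cite{do} bounded the Hausdorff
dimension of an invariant set by means of the singular values of the derivative.
Hunt \cite{hunt} and Chepyzhov and Ilyin \cite{ci} did the same for the box
dimension. We follow their plan of covering the images of small balls. However,
our map is in general not differentiable on the boundaries of the $Q_{i}$, and
exact projections onto convex sets may be nonsmooth elsewhere as well. Estimates
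for Lipschitz maps, such as that of Ladyzhenskaya \cite{lad}, lose a constant
factor at each application, which a sharp bound cannot afford. We avoid that
loss by counting points with a Gaussian energy. Capacities of this kind were
related to box dimension by Meckes \cite{meckes}, and the monotonicity of the
Gaussian energy under contractions appears, in terms of R\'{e}nyi entropy, in
Aishwarya et al.\ \cite{aal}. Our lower bounds use the idea of realizing
prescribed Taylor polynomials on an invariant subspace, familiar from the work
of Pol\'{a}\v{c}ik \cite{pol} on parabolic equations. They also use Smale's
horseshoe \cite{smale}, with a crossing argument as in Kennedy and Yorke
\cite{ky}.

\section{Simultaneous subgradient projections and their
attractor\label{sect:ssp}}

Norms of vectors are Euclidean, $B(x,\delta)$ is a closed ball, and $\preceq$ is
the usual order on symmetric matrices. For a convex function $f$ that takes a
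nonpositive value and is differentiable where it is positive, put
\begin{equation}
u_{f}(x):=\frac{f(x)}{\Vert\nabla f(x)\Vert^{2}}\nabla f(x)\ \text{ if }f(x)>0,
\qquad u_{f}(x):=0\ \text{ otherwise.}
\end{equation}
We write $u_{i}:=u_{f_{i}}$, $u:=\sum_{i}w_{i}u_{i}$ and $T_{\beta}:=I-\beta u$.
The subgradient inequality gives
\begin{equation}
\langle u_{i}(x),x-z\rangle\geq\Vert u_{i}(x)\Vert^{2}
\quad\text{for all }x\in R^{n},\ z\in Q_{i}. \label{eq:cutter}
\end{equation}

\begin{algorithm}
\label{alg:ssp}The SSP method with convergent parameters.

\textbf{Initialization}: Choose any $x^{0}\in R^{n}$.

\textbf{Iterative step}: Set $x^{k+1}=T_{\alpha_{k}}(x^{k})$.

\textbf{Parameters}: $\alpha_{k}\geq0$, $\sum_{k}\alpha_{k}=\infty$, and
$\alpha_{k}\rightarrow\alpha$ for some $\alpha\in[0,2)$.
\end{algorithm}

The case $\alpha=0$, which we call \textit{steering}, includes all the steering
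sequences of \cite{bcgh}. The case $\alpha>0$ includes constant relaxation. A
sequence generated by the algorithm is called a \textit{run}.

\begin{definition}
Let $\kappa\geq1$. A constraint $f$ is \texttt{exact} if it is a nonconstant
affine function or the distance to a nonempty closed convex set. It is
\texttt{curved} if it is of class $C^{2}$, $\min f<0$, and
$\mu I\preceq\nabla^{2}f(x)\preceq\kappa\mu I$ for all $x$ and some
$\mu=\mu(f)>0$. A $\kappa$\texttt{-system} is a finite weighted family of exact
and curved constraints, at least one of which is curved. It is
\texttt{quadratic} if its curved constraints are quadratic functions. It is
\texttt{essentially inconsistent} if no zero of $u$ satisfies all the curved
constraints.
\end{definition}

An essentially inconsistent system is inconsistent, and a system whose curved
constraints have no common solution is essentially inconsistent. For an exact
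constraint, $u_{i}=I-P_{i}$, where $P_{i}$ is the orthogonal projection onto
$Q_{i}$. This map is firmly nonexpansive, so $I-\beta u_{i}$ is nonexpansive for
$0\leq\beta\leq2$. For a curved constraint, the derivative of the step is a
reflection times a symmetric matrix.

\begin{lemma}
\label{lem:der}Let $f$ be curved and let $f(x)>0$. Put $g=\nabla f(x)$,
\[
\nu=\frac{g}{\Vert g\Vert},\qquad
K=\frac{f(x)}{\Vert g\Vert^{2}}\nabla^{2}f(x),\qquad
b=\frac{\mu f(x)}{\Vert g\Vert^{2}}.
\]
Then $0<b<1/2$, $bI\preceq K\preceq\kappa bI$, and
\begin{align}
u_{f}^{\prime}(x)&=\nu\nu^{T}+(I-2\nu\nu^{T})K,\label{eq:der}\\
I-\beta u_{f}^{\prime}(x)&=(I-2\nu\nu^{T})
\left(I-\beta K-(2-\beta)\nu\nu^{T}\right).\label{eq:factor}
\end{align}
Moreover, $u_{f}$ is Lipschitz on $R^{n}$ and, for $0\leq\beta\leq2$, the map
$I-\beta u_{f}$ is nonexpansive near each point of $\{f\leq0\}$.
\end{lemma}

\begin{proof}
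Strong convexity gives $f(x)<f(x)-\min f\leq\Vert g\Vert^{2}/(2\mu)$, so
$b<1/2$. Differentiation gives (\ref{eq:der}), and (\ref{eq:factor}) follows
because $(I-2\nu\nu^{T})\nu=-\nu$. Since $\min f<0$, the gradient does not vanish
on the boundary of $\{f\leq0\}$. Hence $u_{f}$ and $b$ tend to zero there. Thus
$u_{f}$ is continuous, vanishes on a convex set, and has derivative of norm at
most $1+\kappa/2$ off that set. Integration along segments shows that it is
Lipschitz. Near a boundary point we have $\kappa b\leq1$, so the last factor in
(\ref{eq:factor}) lies between $-I$ and $I$. The same integration proves the
last assertion.
\end{proof}

Let $\varphi_{t}$ be the flow of $\dot{x}=-u(x)$. Put $\Phi_{\alpha}:=T_{\alpha}$
for $0<\alpha<2$, and $\Phi_{0}:=\varphi_{1}$. The \textit{attractor}
$\A_{\alpha}$ is the union of all bounded sets $S$ with
$S\subseteq\Phi_{\alpha}(S)$.

\begin{lemma}
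\label{lem:attr}Consider a $\kappa$-system, and fix
$\bar{\alpha}\in(\alpha,2)$. There is a closed ball $\B$, mapped into itself by
every $T_{\beta}$ with $0\leq\beta\leq\bar{\alpha}$ and by every $\varphi_{t}$
with $t\geq0$, such that $\A_{\alpha}=\cap_{j\geq0}\Phi_{\alpha}^{j}(\B)$. The
set $\A_{\alpha}$ is nonempty, compact and connected. It is mapped onto itself
by $T_{\alpha}$ if $\alpha>0$, and by every $\varphi_{t}$ if $\alpha=0$. Every
run is bounded, and its cluster points belong to $\A_{\alpha}$.
\end{lemma}

\begin{proof}
Fix $z_{i}\in Q_{i}$. By (\ref{eq:cutter}) and convexity of the squared norm,
\[
\Vert T_{\beta}(x)\Vert^{2}\leq\Vert x\Vert^{2}-\beta\sum_{i}w_{i}
\left((2-\bar{\alpha})\Vert u_{i}(x)\Vert^{2}
-2\Vert z_{i}\Vert\Vert u_{i}(x)\Vert\right).
\]
Each summand is bounded below. For a curved constraint
$\Vert u_{i}(x)\Vert\rightarrow\infty$ as $\Vert x\Vert\rightarrow\infty$,
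because $f_{i}$ grows quadratically and $\nabla f_{i}$ at most linearly. Hence
there is $r_{0}$ such that
$\Vert T_{\beta}(x)\Vert^{2}\leq\Vert x\Vert^{2}-\beta$, and therefore
$2\langle u(x),x\rangle\geq1$, whenever $\Vert x\Vert\geq r_{0}$. Take
$\B=B(0,r_{0}+2\max_{B(0,r_{0})}\Vert u\Vert)$. This ball is invariant as
claimed, every run eventually stays in it, and every bounded set is carried into
it by some power of $\Phi_{\alpha}$. The sets $\Phi_{\alpha}^{j}(\B)$ are
compact, connected and decreasing, and so are the sets $\varphi_{t}(\B)$. The
assertions about $\A_{\alpha}$ follow.

Let $\Omega$ be the cluster set of a run, and let $x^{k_{j}}\rightarrow x$. If
$\alpha>0$, any cluster point $x^{\prime}$ of $\{x^{k_{j}-1}\}$ satisfies
$T_{\alpha}(x^{\prime})=x$. If $\alpha=0$ and $t>0$, choose $l_{j}<k_{j}$ with
$\alpha_{l_{j}}+\cdots+\alpha_{k_{j}-1}\rightarrow t$. The error estimate for
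Euler's method with a Lipschitz field shows that any cluster point $x^{\prime}$
of $\{x^{l_{j}}\}$ satisfies $\varphi_{t}(x^{\prime})=x$. The same argument works
forward in time, so $\varphi_{t}(\Omega)=\Omega$ (compare Bena\"{\i}m
\cite{ben}). In both cases $\Omega\subseteq\Phi_{\alpha}(\Omega)$.
\end{proof}

\section{Dimension of the limit sets: Preliminaries\label{sect:prelim}}

We need a substitute for the covering number that obeys an exact inequality at
each step of the iteration. For a finitely supported probability measure $\pi$
on $R^{n}$ and a nonempty bounded set $S$, define
\[
\mathcal{E}(\pi):=\iint e^{-\Vert x-y\Vert^{2}}d\pi(x)\,d\pi(y),\qquad
\capa(S):=\sup_{\pi(S)=1}\frac{1}{\mathcal{E}(\pi)}.
\]
The singular values of an $n\times n$ matrix $G$ are denoted by
$s_{1}(G)\geq\cdots\geq s_{n}(G)$.

\begin{lemma}
\label{lem:cap}(i) If $S$ lies in a ball of radius one, then
$\capa(S)\leq e^{4}$. Every $S$ can be covered by at most $c_{n}\capa(S)$ balls
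of radius one, where $c_{n}$ depends only on $n$.

(ii) Let $\Psi:S\rightarrow R^{n}$, let $G$ be a matrix, and suppose that
$\Psi-G$ is Lipschitz on $S$ with constant $\ell>0$. Then
\begin{equation}
\capa(\Psi(S))\leq\capa(S)\prod_{j=1}^{n}\max\{1,s_{j}(G)+\ell\}.
\label{eq:cap}
\end{equation}
\end{lemma}

\begin{proof}
(i) In a unit ball the kernel is at least $e^{-4}$. Next, take a maximal subset
of $S$ with mutual distances at least one, and let $N$ be its cardinality. The
unit balls around its points cover $S$. At most $(2j+1)^{n}$ of these points lie
within distance $j$ of any one of them. So the uniform measure on them has
energy at most $c_{n}/N$, where $c_{n}=\sum_{j\geq1}(2j+1)^{n}e^{-(j-1)^{2}}$.

(ii) Every finitely supported probability measure on an image of $S$ is the
image of one on $S$. A nonexpansive map does not decrease the energy, so it does
not increase $\capa$. If $L\succeq I$ is a symmetric matrix, the Fourier
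representation of the Gaussian gives, for the image measure $L\pi$,
\[
\mathcal{E}(L\pi)=\frac{(4\pi_{0})^{-n/2}}{\det L}
\int e^{-\Vert L^{-1}\xi\Vert^{2}/4}\,|\widehat{\pi}(\xi)|^{2}d\xi
\geq\frac{\mathcal{E}(\pi)}{\det L},
\]
where $\pi_{0}=3.14\ldots$ and we used $\Vert L^{-1}\xi\Vert\leq\Vert\xi\Vert$.
A positive diagonal matrix $\Delta$ is the product of such an $L$ and a
nonexpansive matrix. It therefore multiplies $\capa$ by at most
$\prod_{j}\max\{1,\Delta_{jj}\}$.

Orthogonal changes of variables in the domain and in the range preserve
$\capa$, so we may assume that $G=\operatorname{diag}(s_{j}(G))$. Put
$\Delta=(G+\ell I)^{1/2}$. For $x,x^{\prime}\in S$, $v=x-x^{\prime}$ and
$y\in R^{n}$, the Cauchy--Schwarz inequality gives
\[
\langle\Psi(x)-\Psi(x^{\prime}),y\rangle
\leq\Vert G^{1/2}v\Vert\Vert G^{1/2}y\Vert+\ell\Vert v\Vert\Vert y\Vert
\leq\Vert\Delta v\Vert\Vert\Delta y\Vert.
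\]
Hence $\Vert\Delta^{-1}(\Psi(x)-\Psi(x^{\prime}))\Vert\leq\Vert\Delta v\Vert$.
This says that $\Psi=\Delta\circ\Psi_{0}\circ\Delta$, with $\Psi_{0}$
nonexpansive on $\Delta S$. Applying the preceding estimates to the three
factors proves (\ref{eq:cap}).
\end{proof}

For a real number $D\in[1,n]$ and $l=\lceil D\rceil$, let
\[
\Vert G\Vert_{D}:=\frac{s_{1}(G)+\cdots+s_{l-1}(G)+(D-l+1)s_{l}(G)}{D}.
\]
This mean of the largest singular values is a norm, since it is a nonnegative
combination of Ky Fan norms.

\begin{lemma}
\label{lem:step}In the setting of Lemma \ref{lem:cap}(ii), put
$r=s_{\lceil D\rceil}(G)+\ell$ and $h=\Vert G\Vert_{D}+\ell$. Then
$\ell\leq r\leq h$ and, for every $\delta>0$,
\[
r^{D}\capa\left(\frac{\Psi(S)}{r\delta}\right)
\leq h^{D}\capa\left(\frac{S}{\delta}\right).
\]
\end{lemma}

\begin{proof}
Put $a_{j}=s_{j}(G)+\ell$ and $l=\lceil D\rceil$. Then $r=a_{l}$, and $h$ is a
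weighted mean of $a_{1},\ldots,a_{l}$. Apply (\ref{eq:cap}) to
$y\mapsto\Psi(\delta y)/(r\delta)$ on $S/\delta$, with the matrix $G/r$ and the
constant $\ell/r$. The product in (\ref{eq:cap}), multiplied by $r^{D}$, equals
$a_{1}\cdots a_{l-1}a_{l}^{D-l+1}$. By the weighted arithmetic--geometric mean
inequality this is at most $h^{D}$.
\end{proof}

\section{Dimension of the limit sets: The upper bound\label{sect:upper}}

Let $N(S,\varepsilon)$ be the least number of sets of diameter at most
$\varepsilon$ that cover $S$. The \textit{upper box dimension} is
$\dim_{B}S=\limsup_{\varepsilon\rightarrow0}\log N(S,\varepsilon)/\log
(1/\varepsilon)$. It is at least the Hausdorff dimension $\dim_{H}S$. For
$0\leq\alpha<2$ with $\alpha\kappa<4$, define
\begin{equation}
E:=\left\{
\begin{array}{ll}
\max\left\{1,\dfrac{(\sqrt{2\kappa}-\sqrt{4-\alpha})^{2}}{2-\alpha}\right\}
&\text{for quadratic }\kappa\text{-systems},\medskip\\
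\max\{1,\kappa-1\}&\text{for general }\kappa\text{-systems},
\end{array}
\right.\label{eq:E}
\end{equation}
\begin{equation}
\chi:=\max\left\{1,\frac{\alpha}{4-\alpha\kappa}\right\},\qquad
D:=1+\chi(E-1).\label{eq:D}
\end{equation}
Either value of $E$ may be used for a quadratic system. Note that $D=E$ when
$\alpha\leq4/(\kappa+1)$, and that for $\alpha=0$ we obtain the numbers in
(\ref{eq:bounds}).

\begin{theorem}
\label{thm:upper}Apply Algorithm \ref{alg:ssp} to a $\kappa$-system, with
$\alpha\kappa<4$.

(i) If the system is not essentially inconsistent, then every run converges to a
zero of $u$ that satisfies all the curved constraints.

(ii) If the system is essentially inconsistent, then $\dim_{B}\A_{\alpha}<D$.

\noindent In both cases the cluster set of every run has upper box dimension
less than $D$.
\end{theorem}

The proof is divided into four lemmas. The first is the usual Fej\'{e}r argument
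and proves (i). The other three prove (ii). The last sentence of the theorem
then follows from Lemma \ref{lem:attr}. Let $Z$ denote the compact, possibly
empty, set of points that satisfy all the curved constraints.

\begin{lemma}
If $u$ has a zero in $Z$, then every run converges to such a zero.
\end{lemma}

\begin{proof}
Let $z\in Z$ and $u(z)=0$. For every $i$ we have
$\langle u_{i}(x)-u_{i}(z),x-z\rangle\geq\Vert u_{i}(x)-u_{i}(z)\Vert^{2}$. This
is (\ref{eq:cutter}) for curved constraints, and firm nonexpansiveness for exact
ones. Summing with weights, and using convexity of the squared norm, we get
\[
\Vert x^{k+1}-z\Vert^{2}\leq\Vert x^{k}-z\Vert^{2}
-\alpha_{k}(2-\alpha_{k})\sum_{i}w_{i}\Vert u_{i}(x^{k})-u_{i}(z)\Vert^{2}.
\]
Since $\sum_{k}\alpha_{k}(2-\alpha_{k})=\infty$, some cluster point $z^{\prime}$
has $u_{i}(z^{\prime})=u_{i}(z)$ for all $i$. So $z^{\prime}$ is also a zero of
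$u$ in $Z$. Then $\Vert x^{k}-z^{\prime}\Vert$ is eventually nonincreasing, and
it tends to zero.
\end{proof}

From now on the system is essentially inconsistent. We assume that $D\leq n$,
since otherwise (ii) is trivial, and we take $\bar{\alpha}$ and $\B$ from Lemma
\ref{lem:attr}.

\begin{lemma}
\label{lem:sing}There is $\beta\in(0,\bar{\alpha}]$, equal to $\alpha$ if
$\alpha>0$, such that $\Vert I-\beta u_{i}^{\prime}(x)\Vert_{D}<1$ for every
curved constraint $f_{i}$ and every $x\in\B\setminus Q_{i}$.
\end{lemma}

\begin{proof}
If $\alpha=0$, take $0<\beta\leq\min\{\bar{\alpha},4/(\kappa+1)\}$; it may be
decreased below. In both cases $\beta\kappa<4$ and
$\chi=\max\{1,\beta/(4-\beta\kappa)\}$. In the notation of Lemma \ref{lem:der},
we first prove that
\begin{equation}
\beta K+(2-\beta)\nu\nu^{T}\prec\Lambda I,\qquad\Lambda:=2+\beta(E-1)b.
\label{eq:top}
\end{equation}

\textbf{Case I}: $E\geq\kappa-1$. The largest eigenvalue on the left is at most
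$2+\beta(\kappa b-1)$. Since $2b<1$, this is less than
$2+\beta(\kappa-2)b\leq\Lambda$.

\textbf{Case II}: $E<\kappa-1$. Then $\kappa>2$, the function $f=f_{i}$ is
quadratic, and $E$ is given by the first line of (\ref{eq:E}). We have
\[
\langle\nu,K^{-1}\nu\rangle=\frac{2(f(x)-\min f)}{f(x)}\geq2+\gamma,
\]
where $\gamma>0$ is independent of $i$, of $x\in\B\setminus Q_{i}$ and of
$\beta$. Write $\langle\nu,K\nu\rangle=b(1+\tau)$, and put $X=\Lambda-\beta b$
and $Y=\Lambda-\beta\kappa b$. Both are positive, because $\beta\kappa b<2$. The
functions $1/s$ and $1/(\Lambda-\beta s)$ are convex on $[b,\kappa b]$, which
contains the spectrum of $K$. Bounding them by their chords gives
\[
\langle\nu,K^{-1}\nu\rangle\leq\frac{1-\tau/\kappa}{b},\qquad
\langle\nu,(\Lambda I-\beta K)^{-1}\nu\rangle\leq\frac{Y+\beta b\tau}{XY}.
\]
The first inequality yields $\tau\leq\kappa-(2+\gamma)\kappa b$. Now
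(\ref{eq:top}) is equivalent to
$(2-\beta)\langle\nu,(\Lambda I-\beta K)^{-1}\nu\rangle<1$, so it suffices to
show that
\[
XY-(2-\beta)\left(\Lambda-(2+\gamma)\beta\kappa b^{2}\right)>0.
\]
After division by $\beta$, the left-hand side becomes
\begin{align*}
2&+\left[2(E-2-\kappa)+\beta(E-1)\right]b\\
&+\left[4\kappa+\beta(E-1)(E-2)-\beta\kappa E+(2-\beta)\gamma\kappa\right]b^{2}.
\end{align*}
With $p=(2-\beta)E$ and $q=4-\beta$, the discriminant of this polynomial in $b$
is
\begin{equation}
\left(2\kappa-(\sqrt{p}+\sqrt{q})^{2}\right)
\left(2\kappa-(\sqrt{p}-\sqrt{q})^{2}\right)-8(2-\beta)\gamma\kappa.
\label{eq:disc}
\end{equation}
Evaluate it at $\beta=\alpha$. If $E>1$, the first factor vanishes by
(\ref{eq:E}). If $E=1$, the first factor is nonpositive, and the second is
positive because $p<q<2\kappa$. Thus (\ref{eq:disc}) is negative at
$\beta=\alpha$. When $\alpha=0$ it remains negative for all small $\beta>0$, with
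$E$ held fixed, and we choose such a $\beta$. The polynomial is then positive,
which proves (\ref{eq:top}).

By (\ref{eq:factor}), the singular values of $I-\beta u_{i}^{\prime}(x)$ are the
absolute values of the eigenvalues of $I-\beta K-(2-\beta)\nu\nu^{T}$. By
interlacing, all these eigenvalues except the smallest lie in
$[1-\beta\kappa b,1-\beta b]$. Their absolute values are at most
$1-\beta b/\chi$, because $\chi\geq1$ and
$\beta\kappa b+\beta b/\chi\leq4b<2$. By (\ref{eq:top}), the smallest eigenvalue
has absolute value less than $1+\beta(E-1)b$. Therefore
\[
D\,\Vert I-\beta u_{i}^{\prime}(x)\Vert_{D}
<1+\beta(E-1)b+(D-1)(1-\beta b/\chi)=D,
\]
where the equality follows from (\ref{eq:D}).
\end{proof}

Fix this $\beta$. For an integer $t\geq1$, put $\Psi_{t}=T_{\alpha}^{t}$ if
$\alpha>0$, and $\Psi_{t}=\varphi_{\beta t}$ if $\alpha=0$.

\begin{lemma}
\label{lem:cover}There are constants $c,C>0$ and $\ell_{0}\in(0,1)$ with the
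following property. For each integer $t\geq1$ there are a number $\delta_{t}>0$
and a function $\rho:\B\rightarrow[\ell_{0}^{t},Ce^{-ct}]$ such that, for
$x\in\B$ and $0<\delta\leq\delta_{t}$, the set $\Psi_{t}(\B\cap B(x,\delta))$ can
be covered by at most $Ce^{-ct}\rho(x)^{-D}$ balls of radius $\rho(x)\delta$.
\end{lemma}

\begin{proof}
Let $\theta$ be the reciprocal of a positive integer. We study $t/\theta$ steps
of the map $T_{\theta\beta}=(1-\theta)I+\theta T_{\beta}$, with constants that
are independent of $\theta$ and $t$.

\textit{Time spent away from }$Z$. Let $\psi$ be the sum of
$\frac{1}{2}w_{i}\operatorname{dist}(\cdot,Q_{i})^{2}$ over the exact
constraints. Its gradient is nonexpansive, so
\[
\psi(T_{\theta\beta}(y))\leq\psi(y)-\theta\beta\,e(y),\qquad
e:=\langle\nabla\psi,u\rangle-\tfrac{\beta}{2}\Vert u\Vert^{2}.
\]
On $Z$ we have $\nabla\psi=u\neq0$, and hence $e>0$. So, for some $e_{0}>0$, the
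open set $U=\{e>e_{0}\}$ contains $Z$. Consider an orbit of $t/\theta$ steps in
$\B$, and suppose that $t^{\prime}/\theta$ of these steps start outside $U$.
Summation gives
$\beta e_{0}(t-t^{\prime})\leq\max_{\B}\psi+\beta t^{\prime}\max_{\B}|e|$. Thus,
for some $c_{1}>0$ and $C_{1}\geq0$,
\begin{equation}
t^{\prime}\geq c_{1}t-C_{1}.\label{eq:time}
\end{equation}

\textit{Local splitting.} For $y\in\B$, let $V(y)$ be the set of curved
constraints violated at $y$, and put
$G_{y}=\sum_{i\in V(y)}w_{i}(I-\beta u_{i}^{\prime}(y))$. Near $y$, the map
$I-\beta u_{i}$ is of class $C^{1}$ if $i\in V(y)$, and is nonexpansive
otherwise. If $y\notin Z$, Lemma \ref{lem:sing} gives
$\Vert G_{y}\Vert_{D}<\sum_{i\in V(y)}w_{i}$. So, on a small open ball around
$y$, the map $T_{\beta}-G_{y}$ has a Lipschitz constant $\ell_{y}>0$ with
$\Vert G_{y}\Vert_{D}+\ell_{y}<1$. If $y\in Z$, then $G_{y}=0$, and we can take
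$\ell_{y}=1$ on a small open ball contained in $U$.

Choose a finite subcover of $\B$ and use a Lebesgue number. We obtain
$\delta_{0}>0$ and $\eta,\ell_{0}\in(0,1)$ such that each $y\in\B$ can be
assigned a pair $(G,\ell)$ with the following properties: $\ell\geq\ell_{0}$, the
map $T_{\beta}-G$ is $\ell$-Lipschitz on $B(y,\delta_{0})$, and
$\Vert G\Vert_{D}+\ell$ is at most $1$, and at most $1-\eta$ if $y\notin U$. On
the same ball, $T_{\theta\beta}-\theta G$ has Lipschitz constant
$1-\theta+\theta\ell\geq\ell_{0}^{\theta}$. Hence Lemma \ref{lem:step} applies to
$T_{\theta\beta}$ on subsets of $B(y,\delta_{0})$, with
\[
\ell_{0}^{\theta}\leq r(y)\leq h(y)\leq1,\qquad
h(y)\leq e^{-\theta\eta}\ \text{ if }y\notin U.
\]

\textit{Iteration.} Let $L$ be a Lipschitz constant of $u$, and put
$\delta_{t}=\delta_{0}e^{-\beta Lt}$. Let $S=\B\cap B(x,\delta)$ with
$\delta\leq\delta_{t}$. For $t/\theta$ steps, the images of $S$ stay within
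$\delta_{0}$ of the corresponding images of $x$. Let $\rho$ and $H$ be the
products of the numbers $r$ and $h$ along these steps of the orbit of $x$. They
do not depend on $\delta$. By (\ref{eq:time}),
\[
\ell_{0}^{t}\leq\rho\leq H\leq\min\{1,e^{\eta C_{1}-\eta c_{1}t}\}.
\]
Repeated use of Lemma \ref{lem:step}, followed by Lemma \ref{lem:cap}(i), gives
\begin{equation}
\rho^{D}\capa\left(\frac{T_{\theta\beta}^{t/\theta}(S)}{\rho\delta}\right)
\leq e^{4}H^{D}\leq e^{4+\eta C_{1}-\eta c_{1}t}.\label{eq:iter}
\end{equation}

If $\alpha>0$, take $\theta=1$. If $\alpha=0$, let $\theta\rightarrow0$ along a
sequence, depending on $x$ and $t$, for which $\rho$ converges. Then
$T_{\theta\beta}^{t/\theta}\rightarrow\varphi_{\beta t}$ pointwise. Inequality
(\ref{eq:iter}) is a lower bound for the energy of the image of each finitely
supported probability measure on $S$, so it passes to the limit. In both cases
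Lemma \ref{lem:cap}(i) gives the required cover.
\end{proof}

\begin{lemma}
$\dim_{B}\A_{\alpha}<D$.
\end{lemma}

\begin{proof}
Put $J=\lceil t\log_{2}(1/\ell_{0})\rceil$, and fix $t$ so large that
$4^{D}CJe^{-ct}\leq1/2$. In particular $\rho\leq1/4$, so $\A_{\alpha}$ is the
union of the sets
\[
S_{j}=\{x\in\A_{\alpha}\mid2^{-j-2}<\rho(x)\leq2^{-j-1}\},\qquad1\leq j\leq J.
\]
Write $N(\varepsilon)=N(\A_{\alpha},\varepsilon)$, and let
$\varepsilon\leq2^{-J}\delta_{t}$. Cover $S_{j}$ by at most
$N(2^{j}\varepsilon)$ balls of radius $2^{j}\varepsilon$ centered in $S_{j}$. By
Lemma \ref{lem:cover}, the set $\Psi_{t}(S_{j})$ is covered by at most
$Ce^{-ct}2^{(j+2)D}N(2^{j}\varepsilon)$ sets of diameter at most $\varepsilon$.
Since $\Psi_{t}(\A_{\alpha})=\A_{\alpha}$, summation over $j$ gives
\[
\varepsilon^{D}N(\varepsilon)\leq\frac{1}{2}\max_{1\leq j\leq J}\,
(2^{j}\varepsilon)^{D}N(2^{j}\varepsilon).
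\]
Hence $g(\varepsilon):=\varepsilon^{D-1/J}N(\varepsilon)$ satisfies
$g(\varepsilon)\leq\max_{1\leq j\leq J}g(2^{j}\varepsilon)$. As $g$ is bounded on
$[2^{-J}\delta_{t},\delta_{t}]$, it is bounded on $(0,\delta_{t}]$. Thus
$\dim_{B}\A_{\alpha}\leq D-1/J$.
\end{proof}

This completes the proof of Theorem \ref{thm:upper}. A connected set of
dimension less than one is a single point, so the case $D=1$ is a convergence
theorem.

\begin{corollary}
Let $\alpha\kappa<4$. Every run of Algorithm \ref{alg:ssp} on a $\kappa$-system
converges if $\kappa\leq2$, or if the system is quadratic and
$\sqrt{2\kappa}\leq\sqrt{4-\alpha}+\sqrt{2-\alpha}$. If the system is also
essentially inconsistent, the limit does not depend on $x^{0}$.
\end{corollary}

For the unrelaxed method, $\alpha_{k}=1$, the condition on quadratic systems
reads $\kappa\leq2+\sqrt{3}$.

\begin{remark}
For $\alpha=0$, the proof of Lemma \ref{lem:attr} shows that $\A_{0}$ contains
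the cluster points of every bounded sequence with
$x^{k+1}=x^{k}-\alpha_{k}u(x^{k})+o(\alpha_{k})$. A full sweep of cyclic
subgradient projections with parameter $\alpha_{k}/m$ has this form, with equal
weights. So Theorem \ref{thm:upper}(ii) also bounds the cluster sets of bounded
runs of that steered cyclic method.
\end{remark}

\section{Sharpness for quadratic and for general
constraints\label{sect:sharp}}

We state two results, one for the attractor and one for a single run. All the
systems in this section consist of curved constraints only.

\begin{theorem}
\label{thm:attr}(i) Let $n>d\geq1$ be integers. If
$\kappa>(\sqrt{d}+\sqrt{2})^{2}$, there is an essentially inconsistent quadratic
$\kappa$-system in $R^{n}$ such that $\A_{\alpha}$ contains a $d$-dimensional
ball for every $\alpha\in[0,2)$. If $\kappa>d+1$, there is an essentially
inconsistent $\kappa$-system with the same property.

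(ii) Let $n\geq2$, $0<\alpha<2$ and $\alpha\kappa>4$. There is a quadratic
$\kappa$-system of two disjoint ellipsoids in $R^{n}$ such that $\A_{\alpha}$
contains an $(n-1)$-dimensional ball.
\end{theorem}

\begin{theorem}
\label{thm:run}Let $n>d\geq3$ be integers, let $\varepsilon>0$, and let
$\kappa>(\sqrt{d}+\sqrt{2})^{2}$. There is an inconsistent quadratic
$\kappa$-system in $R^{n}$ with the following property. For every sequence
$\alpha_{k}\in[0,2]$ with $\alpha_{k}\rightarrow0$ and
$\sum_{k}\alpha_{k}=\infty$, some run of Algorithm \ref{alg:ssp} has a cluster
set of Hausdorff dimension greater than $d-\varepsilon$. If $\kappa>d+1$, there
is an inconsistent $\kappa$-system with the same property.
\end{theorem}

By Theorem \ref{thm:upper}, the two thresholds in Theorem \ref{thm:attr}(i) are
exact for steering. The threshold $d+1$ is also exact for every
$\alpha\leq4/(\kappa+1)$.

We treat the quadratic and the general case together, each under its own
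assumption on $\kappa$. Write $x=(y,z)\in R^{d}\times R^{n-d}$ and
$\Pi=R^{d}\times\{0\}$. Let $\F$ be the set of curved constraints of class
$C^{\infty}$ with $f(0)>0$; in the quadratic case only quadratic functions are
admitted. For $f\in\F$, let $v_{f}(y)\in R^{d}$ consist of the first $d$
components of $u_{f}(y,0)$. This field is smooth near the origin. The thresholds
enter through the next lemma.

\begin{lemma}
\label{lem:div}The number $\dv v_{f}(0)$ takes both signs as $f$ ranges over
$\F$.
\end{lemma}

\begin{proof}
Let $e_{1},\ldots,e_{n}$ be the standard basis. If $f(0)=b>0$,
$\nabla f(0)=e_{1}$ and $\nabla^{2}f(0)=H$, then (\ref{eq:der}) gives
\[
\dv v_{f}(0)=1-bH_{11}+b\sum_{j=2}^{d}H_{jj}.
\]
In both examples below this is positive for small $b$.

In the quadratic case, put $\tau=\kappa-\sqrt{2\kappa}\in[0,\kappa-1]$. Choose a
unit vector $e$ in the span of $e_{1}$ and $e_{n}$ with
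$(\kappa-1)\langle e,e_{1}\rangle^{2}=\tau$. Let $H=I+(\kappa-1)ee^{T}$ and
$f(x)=\frac{1}{2}\langle x,Hx\rangle+x_{1}+b$. Then
$\min f=b-\frac{1}{2}(1-\tau/\kappa)=b-1/\sqrt{2\kappa}$, so $f\in\F$ for
$0<b<1/\sqrt{2\kappa}$. As $b$ tends to the right endpoint,
\[
b^{-1}\dv v_{f}(0)=b^{-1}-\tau-2+d\ \longrightarrow\
d-(\sqrt{\kappa}-\sqrt{2})^{2}<0.
\]

In the general case, let $0<b<1/2$ and
$f(x)=\frac{1}{2}\Vert x\Vert^{2}+x_{1}+b+h(x_{1})$. Here $h$ is smooth,
$h(0)=h^{\prime}(0)=0$ and
$0\leq h^{\prime\prime}\leq h^{\prime\prime}(0)=\kappa-1$. If
$h^{\prime\prime}$ has small enough support, then $f(-e_{1})<0$, so $f\in\F$. The
divergence is $1-b(\kappa+1-d)$, which tends to $(d+1-\kappa)/2<0$ as
$b\rightarrow1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:attr}]
(i) Take $f\in\F$ with $\dv v_{f}(0)<0$. Give equal weights to the functions
$f(Oy,\pm z)$, where $O$ runs over the signed permutation matrices of order $d$.
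By symmetry, $u(0)=0$, $u(\Pi)\subseteq\Pi$, and the derivative of $u|_{\Pi}$ at
the origin is a multiple of the identity. The multiple is
$\dv v_{f}(0)/d<0$. So $\Phi_{\alpha}|_{\Pi}$ has an expanding fixed point at the
origin, and its local inverse maps a small ball $S\subseteq\Pi$ into itself.
Hence $S\subseteq\Phi_{\alpha}(S)$ and $S\subseteq\A_{\alpha}$. A common solution
$\bar{x}$ of the constraints would give, by (\ref{eq:cutter}), the contradiction
$0=\langle u(0),-\bar{x}\rangle\geq\sum_{i}w_{i}\Vert u_{i}(0)\Vert^{2}>0$.

(ii) Choose $a>1$ with $\alpha\kappa(1-a^{-2})>4$. Give equal weights to the
functions $(s\pm a)^{2}+\kappa\Vert z\Vert^{2}-1$ of
$(s,z)\in R\times R^{n-1}$. Then
\[
T_{\alpha}(0,z)=(0,\phi(\Vert z\Vert)z),\qquad
\phi(r)=1-\frac{\alpha\kappa(a^{2}-1+\kappa r^{2})}{2(a^{2}+\kappa^{2}r^{2})}.
\]
We have $\phi(0)<-1$, and $\phi(r)\rightarrow1-\alpha/2$ as
$r\rightarrow\infty$. So $\phi(r)=-1$ for some $r>0$. Let
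$S=\{(0,z)\mid\Vert z\Vert\leq r\}$. The map $T_{\alpha}$ sends each diameter of
$S$ into its own line and exchanges its endpoints. Hence
$S\subseteq T_{\alpha}(S)$.
\end{proof}

Theorem \ref{thm:run} needs more than one unstable point. We show that a change
of sign of the divergence already allows the method to imitate any smooth vector
field on $\Pi$. From here on $d\geq3$.

\begin{lemma}
\label{lem:jet}For every $N\geq1$, each polynomial vector field on $R^{d}$ of
degree at most $N$ is the Taylor polynomial of order $N$, at the origin, of a
finite combination of fields $v_{f}$, $f\in\F$, with nonnegative coefficients.
\end{lemma}

\begin{proof}
These Taylor polynomials form a convex cone in a space of finite dimension. If
the cone is not the whole space, there is a functional
\[
\lambda(v)=\sum_{a=1}^{d}(p_{a}(\partial)v^{a})(0),
\]
where $v^{a}$ are the components of $v$ and $p=(p_{1},\ldots,p_{d})$ is a nonzero
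polynomial map, such that $\lambda(v_{f})\geq0$ for all $f\in\F$. We derive a
contradiction in three steps.

\textit{Reduction by symmetry.} Replacing $f(x)$ by $f(sx)$, with $s>0$,
preserves $\F$ and replaces $v_{f}(y)$ by $v_{f}(sy)/s$. Letting
$s\rightarrow\infty$, we may assume that $p$ is homogeneous, say of degree $j$.
For an orthogonal matrix $O$ of order $d$, replacing $f$ by $f(O^{T}y,z)$
replaces $v_{f}$ by $Ov_{f}(O^{T}y)$. Let $\bar{\lambda}(v)$ be the average of
$\lambda(Ov(O^{T}\cdot))$ over the orthogonal group. The corresponding polynomial
map $\bar{p}(\xi)=\int O^{T}p(O\xi)\,dO$ commutes with all orthogonal matrices.
It is therefore zero if $j$ is even, and equal to $c\Vert\xi\Vert^{2l}\xi$ if
$j=2l+1$. In the latter case
$\bar{\lambda}(v)=c\,\triangle^{l}\dv v(0)$, where $\triangle$ is the Laplacian.

\textit{The average vanishes.} We claim that $\triangle^{l}\dv v_{f}(0)$ takes
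both signs on $\F$, so that $c=0$. For $l=0$ this is Lemma \ref{lem:div}. For a
symmetric matrix $A$ of order $d$ close to $I$, consider
\[
f(y,z)=\tfrac{1}{2}\langle y+y_{0},A(y+y_{0})\rangle
+\tfrac{1}{2}\Vert z+z_{0}\Vert^{2}-\sigma.
\]
This function belongs to $\F$ if $\sigma>0$ and $f(0)>0$. Near the origin,
$v_{f}(y)=W(y+y_{0})$, where
\begin{equation}
W(y)=\frac{\langle y,Ay\rangle+\Vert z_{0}\Vert^{2}-2\sigma}
{2(\Vert Ay\Vert^{2}+\Vert z_{0}\Vert^{2})}\,Ay.\label{eq:W}
\end{equation}

Suppose that the claim fails for some $l\geq1$. Take $z_{0}=0$ and
$A=\operatorname{diag}(a_{1},\ldots,a_{d})$ with $a_{1}\neq a_{2}$, and let
$\sigma\rightarrow0$. For the limiting field $W_{0}$, the function
$\triangle^{l}\dv W_{0}$ does not change sign on $R^{d}\setminus\{0\}$. Since
$\dv W_{0}$ is homogeneous of degree zero, its spherical means do not depend on
the radius. The Laplacian commutes with spherical averaging, so the spherical
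means of $\triangle^{l}\dv W_{0}$ vanish. Hence
$\triangle^{l}\dv W_{0}$ is identically zero.

Put $q_{r}(y)=\sum_{k}a_{k}^{r}y_{k}^{2}$, so that $W_{0}=q_{1}Ay/(2q_{2})$. The
highest power of $q_{2}$ in the denominator of $\triangle^{l}\dv W_{0}$ arises
when every derivative falls on the denominator. Since
$\langle Ay,\nabla q_{2}\rangle=2q_{3}$ and
$\Vert\nabla q_{2}\Vert^{2}=4q_{4}$, the polynomial
$q_{2}^{2l+2}\triangle^{l}\dv W_{0}$ is congruent, modulo $q_{2}$, to a nonzero
multiple of $q_{1}q_{3}q_{4}^{l}$. At the complex point
$(a_{2},\sqrt{-1}\,a_{1},0,\ldots,0)$ we have
$q_{r}=a_{1}^{2}a_{2}^{2}(a_{1}^{r-2}-a_{2}^{r-2})$, which vanishes only for
$r=2$. So that polynomial is not zero. This contradiction proves the claim.

Thus $\bar{\lambda}=0$. It is the average of a continuous nonnegative function of
$O$, and therefore $\lambda(v_{f})=0$ for all $f\in\F$.

\textit{The functional vanishes.} Now let $\Vert z_{0}\Vert=1$, let $y_{0}$ be
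arbitrary, and subtract the fields (\ref{eq:W}) for two values of
$\sigma\in(0,1/2)$. With $q(y)=1+\Vert Ay\Vert^{2}$, we obtain
\[
\sum_{a=1}^{d}p_{a}(\partial)\frac{(Ay)_{a}}{q(y)}=0\quad\text{on }R^{d}.
\]
After multiplication by $q^{j+1}$, the left-hand side is a polynomial congruent,
modulo $q$, to $(-2)^{j}j!\,\langle p(A^{2}y),Ay\rangle$. This homogeneous
polynomial therefore vanishes at the complex zeros of $q$. They include
$\sqrt{-1}\,y/\Vert Ay\Vert$ for every real $y\neq0$, so it vanishes
identically. Hence $\langle p(\xi),A^{-1}\xi\rangle=0$ for all $\xi$ and all
symmetric $A$ near $I$. For $\xi\neq0$, the vectors $A^{-1}\xi$ fill a
neighborhood of $\xi$. So $p=0$, a contradiction.
\end{proof}

\begin{lemma}
\label{lem:sim}Let $V$ be a smooth vector field on a closed ball
$B_{0}\subseteq R^{d}$, and let $\eta>0$. There are a weighted system of
functions from $\F$, numbers $s>0$ and $\gamma\in(0,\eta)$, and a smooth field
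$W$ with $\Vert W-V\Vert_{C^{1}(B_{0})}<\eta$, such that
\begin{equation}
T_{\beta}(sy,0)=(s(y+\beta\gamma W(y)),0)
\quad\text{for all }y\in B_{0}\text{ and }\beta\geq0.\label{eq:sim}
\end{equation}
\end{lemma}

\begin{proof}
Approximate $V$ within $\eta/2$ in $C^{1}(B_{0})$ by a polynomial field
$P=P_{0}+\cdots+P_{N}$, where $P_{j}$ is homogeneous of degree $j$, $N\geq2$ and
$P_{N}\neq0$. By Lemma \ref{lem:jet}, choose nonnegative combinations $v_{j}$ of
fields $v_{f}$ whose Taylor polynomials of order $N$ are $-P_{j}$. Put
$v=\sum_{j}s^{N-j}v_{j}$. Taylor's formula gives
\[
W(y):=-s^{-N}v(sy)=P(y)+O(s)\quad\text{in }C^{1}(B_{0}),\text{ as }s\rightarrow0.
\]
Let $M_{s}$ be the sum of the coefficients of the fields $v_{f}$ in $v$. It is
bounded away from zero, because $v_{N}\neq0$. Divide each positive coefficient by
$M_{s}$, and share the resulting weight equally between $f(y,z)$ and $f(y,-z)$.
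For this system $u(y,0)=(v(y)/M_{s},0)$. So (\ref{eq:sim}) holds with
$\gamma=s^{N-1}/M_{s}$, and it remains to take $s$ small.
\end{proof}

\begin{lemma}
\label{lem:horse}For every $\varepsilon>0$ there are a smooth field $V$ on a
closed ball $B_{0}\subseteq R^{d}$ and a number $\eta>0$ with the following
property. Let $W$ be smooth with $\Vert W-V\Vert_{C^{1}(B_{0})}<\eta$, and let
$0\leq h_{k}\leq2\eta$, $h_{k}\rightarrow0$ and $\sum_{k}h_{k}=\infty$. Then some
sequence $y^{k+1}=y^{k}+h_{k}W(y^{k})$ stays in $B_{0}$ and has a cluster set of
Hausdorff dimension greater than $d-\varepsilon$.
\end{lemma}

\begin{proof}
\textit{The field.} Let $M$ be a large integer and put $N=M^{d-2}$. Divide
$[-1,1]$ into $N$ equal intervals with midpoints $\xi_{a}$, and divide
$[-1,1]^{d-2}$ into $N$ equal cubes with centers $\zeta_{a}$, $1\leq a\leq N$. On
the boxes
\[
X_{a}=\{(\xi,\zeta)\in R\times[-1,1]^{d-2}\mid|\xi-\xi_{a}|\leq1/(2N)\}
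\]
define $F_{0}(\xi,\zeta)=(4N(\xi-\xi_{a}),\ \zeta_{a}+\zeta/(2M))$. The boxes are
at mutual distance at least $1/N$, and their images are at mutual distance at
least $1/M$.

The boxes can be moved to their images through affine maps while remaining
disjoint: shrink them to tiny cubes, translate the cubes without collisions,
which is possible since $d-1\geq2$, and expand them again. Cutting off the
velocity of this motion gives a smooth field $\omega(\vartheta,\cdot)$ on
$R^{d-1}$, with compact support and period one in $\vartheta$, whose time-one map
equals $F_{0}$ on the boxes. Embed $(R/\mathbb{Z})\times R^{d-1}$ in $R^{d}$ as a
bounded open solid torus. Let $V$ be a smooth field, on a ball $B_{0}$ containing
this torus, that equals $(1,\omega)$ near the paths of the boxes.

If $\eta$ is small, the first return map $F$ of $W$ to the section
$\vartheta=0$ is $C^{1}$-close to $F_{0}$ on the boxes. In particular, the sets
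$F(X_{a})$ are at mutual distance at least $1/(2M)$, and
\begin{equation}
\frac{\Vert p-p^{\prime}\Vert}{4M}\leq\Vert F(p)-F(p^{\prime})\Vert
\leq8N\Vert p-p^{\prime}\Vert\quad\text{for }p,p^{\prime}\in X_{a}.
\label{eq:bilip}
\end{equation}

\textit{The starting point.} Start at a point $p_{0}=(\xi,0)$ of the section, and
join the points $y^{k}$ by segments. Suppose that the $j$-th crossing $p_{j}$ of
this polygon with the section lies in one of the boxes. For small $\eta$, the
error estimate for Euler's method shows that the polygon makes one more turn,
along which $\vartheta$ increases strictly, and that
\begin{equation}
\Vert p_{j+1}-F_{0}(p_{j})\Vert<1/(2M).\label{eq:close}
\end{equation}
Since the crossings are transversal, $p_{j+1}$ depends continuously on $\xi$ as
long as $p_{0},\ldots,p_{j}$ lie in the boxes. If all the crossings lie in the
boxes, then $\Vert p_{j+1}-F(p_{j})\Vert\rightarrow0$, because
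$h_{k}\rightarrow0$.

Fix a sequence $a_{0},a_{1},\ldots$ in $\{1,\ldots,N\}$ in which every finite
word occurs infinitely often. Suppose that, as $\xi$ ranges over a closed
interval $I_{j}$, the first component of $p_{j}$ covers $[-1,1]$ while the other
components stay in $[-1,1]$. This is true for $I_{0}=[-1,1]$. Choose a closed
subinterval $I_{j+1}$ on which $p_{j}$ stays in $X_{a_{j}}$ and joins the two
faces of that box orthogonal to the first axis. By (\ref{eq:close}), the
supposition holds for $p_{j+1}$ on $I_{j+1}$. For $\xi\in\cap_{j}I_{j}$ we then
have $p_{j}\in X_{a_{j}}$ for all $j$. Let $\Omega$ be the cluster set of the
corresponding sequence $\{y^{k}\}$. It contains the cluster points of
$\{p_{j}\}$, since the lengths of the segments tend to zero.

\textit{The dimension.} For each $\sigma\in\{1,\ldots,N\}^{\mathbb{Z}}$, a
diagonal argument gives a two-sided orbit of $F$ in $\Omega$ whose $j$-th point
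lies in $X_{\sigma_{j}}$ for every $j\in\mathbb{Z}$. Call its zeroth point
$p(\sigma)$, and let $\Gamma$ be the set of these points. Suppose that
$\Vert p(\sigma)-p(\sigma^{\prime})\Vert\leq\delta$. By (\ref{eq:bilip}) and the
separation of the boxes and of their images, induction on $j\geq0$ gives
\[
\sigma_{j}=\sigma_{j}^{\prime}\ \text{ if }(8N)^{j}\delta<\frac{1}{N},\qquad
\sigma_{-j-1}=\sigma_{-j-1}^{\prime}\ \text{ if }(4M)^{j}\delta<\frac{1}{2M}.
\]
So the sequences $\sigma$ for which $p(\sigma)$ lies in a given set of diameter
$\delta$ are contained in a cylinder of uniform product measure at most
$C\delta^{\varrho}$, where $C$ is independent of the set and
\[
\varrho=\frac{\log N}{\log(8N)}+\frac{\log N}{\log(4M)}.
\]
Every countable cover of $\Gamma$ by sets of diameters $\delta_{l}$ therefore has
$\sum_{l}\delta_{l}^{\varrho}\geq1/C$. Thus $\dim_{H}\Gamma\geq\varrho$.

As in Lemma \ref{lem:attr}, the set $\Omega$ is invariant under the flow of $W$,
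which is transversal to the section. It thus contains a bi-Lipschitz image of
$\Gamma\times[0,1]$. The product inequality
$\dim_{H}(S\times S^{\prime})\geq\dim_{H}S+\dim_{H}S^{\prime}$ (see
\cite[Chapter 7]{falc}), applied to the closure of $\Gamma$, gives
$\dim_{H}\Omega\geq\varrho+1$. Finally, $\varrho\rightarrow d-1$ as
$M\rightarrow\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:run}]
We may assume that $\varepsilon<1$. Take $V$, $B_{0}$ and $\eta$ from Lemma
\ref{lem:horse}, and then take the system given by Lemma \ref{lem:sim}. Given
$\{\alpha_{k}\}$, put $h_{k}=\gamma\alpha_{k}$, and let $\{y^{k}\}$ be the
sequence provided by Lemma \ref{lem:horse}. By (\ref{eq:sim}), the points
$x^{k}=(sy^{k},0)$ form a run, and its cluster set has Hausdorff dimension
greater than $d-\varepsilon$. This run does not converge, so the system is
inconsistent by Theorem \ref{thm:upper}(i).
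\end{proof}

\section{Conclusions}

Steering does not make simultaneous subgradient projections converge on
inconsistent problems, even when all the sets are ellipsoids. On
$\kappa$-systems it does confine each run, asymptotically, to a set whose
dimension is bounded in terms of $\kappa$ alone. If the number $D$ in
(\ref{eq:bounds}) exceeds $3$, then the supremum of the dimensions of steered
cluster sets, over all systems of the corresponding class and all $n$, lies
between $\lceil D\rceil-1$ and $D$. This holds for both the Hausdorff and the
upper box dimension. With constant relaxation, the attractors of essentially
inconsistent systems admit a bound independent of $n$ when $\alpha<4/\kappa$, and
admit none when $\alpha>4/\kappa$.

Several questions remain. We have not determined the supremum within that
interval of length at most one, nor the behavior at $\alpha\kappa=4$. We do not
claim that the quadratic bound is sharp for $\alpha>0$. The starting points in
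Theorem \ref{thm:run} are specially chosen, and it would be useful to know how
large the cluster sets of typical runs can be.

\end{document}
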